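# Binary Attributes and the Q-matrix Are Identifiable among Monotone Latent Trait Models with Enough Pure Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability theory for diagnostic classification models takes for granted that the attributes are binary. We replace this premise by a design condition. The competing models are the locally independent models with monotone item response functions and real-valued traits whose joint support is a product set. Their dimension, Q-matrix, response functions and trait distribution are unknown. Each trait must have $m$ pure items, meaning items that increase strictly in that trait and depend on no other, but it is not known which items these are.

For a DINA or DINO model with $K$ attributes in this class, we prove that $m=4$ suffices: no competitor with the same response distribution has more than $K$ traits, and a competitor with $K$ traits is the model itself. A finite test therefore identifies the Q-matrix, the parameters and the fact that the attributes are binary. Three pure items do not suffice. For even $m\ge4$, competitors of lower dimension are excluded for all such models if and only if $K<2m$. The result for $K$ traits extends to all monotone diagnostic models whose items take at most $V$ response probabilities, with $m=2\lceil V\log 2\rceil$, and $m$ must grow at least like $V/\log V$. We also give a finite-sample test of binary attributes that is consistent against every non-binary competitor with at least $K$ traits.

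KEY WORDS: diagnostic classification models, latent traits, nonparametric identifiability, Q-matrix

## 1 Introduction

Diagnostic classification models (DCMs) explain test responses through a few binary attributes, such as mastered skills or present disorders. A Q-matrix records which attributes each item involves. Item response theory explains the same kind of data through continuous traits. Whether a skill or a disorder is a category or a continuum is an old question (Meehl, 1995), and the same items are often analyzed in both ways. For example, Chen et al. (2015) estimate a three-attribute DINO model for thirteen social anxiety items. They note that its Q-matrix resembles the loading pattern of a continuous three-factor model (Iza et al., 2014).

The aim of estimating a Q-matrix is to obtain it from the data rather than from assumptions. Following Liu et al. (2013), Chen et al. (2015) proved that this is possible under the DINA and DINO models. Later work found necessary and sufficient conditions (Gu and Xu, 2021), treated general restricted latent class models (Xu, 2017; Xu and Shang, 2018; Fang et al., 2019), and removed the need for pure items (Lin and Xu, 2026). All these results compare a discrete model with other discrete models. They leave open whether the same responses could come from continuous traits with a different Q-matrix, in which case both the attributes and their Q-matrix would be artifacts of the model.

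There are reasons to expect this ambiguity. Haertel (1990) gave conditions under which two-class and normal ogive models agree. In the Rasch model, about $J/2$ classes reproduce any trait distribution on $J$ items (Lindsay et al., 1991). For unknown response functions, the identifiability theorem of Douglas (2001) lets the test length tend to infinity. Recent results that relax the binary assumption keep a parametric response model. See Wu et al. (2026) for local identifiability of partial-mastery models with a known Q-matrix, and Cui and Xu (2026) for flexible latent distributions.

This paper shows that a finite test can remove the ambiguity. We place the DCMs inside a nonparametric class of monotone latent trait models with a fully diversified population and a prescribed number of pure items per trait. The contribution has three parts.

First, we prove an inequality that bounds the dimension and the number of levels of any such model that imitates a latent class model. It implies that a DINA or DINO model with four pure items per attribute is the unique representation of largest dimension in the class. For at most seven attributes, it is the only representation. Other monotone DCMs are covered when more pure items are available, or when their pure items are known to be pure.

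Second, we show that these thresholds for the DINA and DINO models cannot be improved, and that no fixed number of pure items serves all DCMs.

Third, we obtain a distribution-free test of binary attributes. We also obtain a nonparametric estimator of the Q-matrix whose error probability decays exponentially over a compact subclass.

The proofs use the translation of item probabilities in Proposition 3 of Chen et al. (2015). They also use two classical ideas. A nonnegative polynomial with mean zero locates the support of a distribution (Karlin and Studden, 1966; Lindsay et al., 1991). Two monotone functions of one trait can be centered to have the same sign, which is the idea behind the association inequalities of Holland and Rosenbaum (1986). The new step is to use one item of a pure pair to annihilate latent classes of one model, and the other item to restore nonnegativity under the competing model. This works without knowing how the two sets of latent variables are related.

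Section 2 states the identifiability results. Section 3 treats testing and estimation, and Section 4 returns to the social anxiety example. The proofs are in the appendices.

## 2 The identifiability results

### 2.1 Monotone latent trait models

A subject gives binary responses $\mathbf R=(R^1,\dots,R^J)$ and has a trait vector $\boldsymbol\theta=(\theta_1,\dots,\theta_D)$ with distribution $\mu$ on $\mathbb R^D$. Let $S_d$ be the support of $\theta_d$, let $L_d=|S_d|\le\infty$ be its number of levels, and put $S=S_1\times\dots\times S_D$. The response functions $f_j:S\to[0,1]$ are Borel, and

$$
P(\mathbf R=\mathbf r)=\int\prod_{j=1}^J f_j(\boldsymbol\theta)^{r_j}\{1-f_j(\boldsymbol\theta)\}^{1-r_j}\,d\mu(\boldsymbol\theta). \tag{1}
$$

The Q-matrix has $q_{jd}=1$ if $f_j$ depends on $\theta_d$, and $q_{jd}=0$ otherwise. Item $j$ is *pure* for trait $d$ if $f_j$ is a strictly increasing function of $\theta_d$ alone.

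**Example 1 (DCMs).** A DCM with $K$ attributes is the case $D=K$ and $S=\{0,1\}^K$. We then write $\boldsymbol\alpha$ for the trait vector, $p_{\boldsymbol\alpha}$ for its probabilities, and $c_{j,\boldsymbol\alpha}$ for $f_j(\boldsymbol\alpha)$. In the DINA model, $c_{j,\boldsymbol\alpha}=1-s_j$ if $\boldsymbol\alpha$ has all the attributes required by item $j$, and $c_{j,\boldsymbol\alpha}=g_j$ otherwise. The DINO model replaces "all" by "at least one". We assume $g_j<1-s_j$ in both.

The NIDA, reduced NC-RUM, C-RUM and saturated models are further special cases. In any DCM, an item requiring $a$ attributes takes at most $2^a$ values.

**Example 2 (continuous traits).** Compensatory and noncompensatory item response models, partial-mastery models, and tests made of several nonparametric unidimensional scales all have the form (1). So do models with some discrete and some continuous traits.

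### 2.2 Equivalence and conditions

**Definition 1** *We write $M\sim M'$ if the two models have the same dimension and one is carried to the other by a permutation of the traits and increasing bijections between their supports.*

Equivalent models have the same numbers of levels. Their Q-matrices agree up to a column permutation, which we write as $Q\sim Q'$. We use the following conditions.

**C1** The population is fully diversified: the support of $\mu$ is $S$, and $L_d\ge2$ for all $d$.

**C2** Each $f_j$ is nondecreasing in every coordinate.

**C3** Each trait has at least $m$ pure items.

Let $\mathcal M_m$ be the class of all models, of any dimension $D\ge1$, that satisfy C1–C3. For a DCM, C1 says that all $p_{\boldsymbol\alpha}>0$, which is Condition A1 of Chen et al. (2015). It also holds for any positive density on a box or on $\mathbb R^D$. For the DINA and DINO models, C3 with $m=2$ is their Condition A6. Two members of $\mathcal M_m$ need not have any pure item in common.

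### 2.3 Identifiability of the attributes and the Q-matrix

The first result places no condition on the latent class model that is being imitated. When $m=2h$, call trait $d$ *rich* if $L_d>h$ and *coarse* otherwise.

**Theorem 1** *Let $h\ge1$ and let $M\in\mathcal M_{2h}$ have $u$ rich traits. Suppose that $M$ has the same response distribution as a latent class model with $n$ classes, in which each item takes at most $V\ge2$ distinct response probabilities. Then*

$$
\Big(\frac{V}{V-1}\Big)^{hu}\prod_{d\ \mathrm{coarse}}L_d\ \le\ n. \tag{2}
$$

Taking $h=1$ and $V=2$ gives a bound on the dimension.

**Corollary 1** *A model in $\mathcal M_2$ that has the response distribution of a DINA or DINO model with $K$ attributes has at most $K$ traits, whatever the Q-matrix of the latter.*

Let $h(V)$ be the least integer $h$ with $(1-1/V)^h<1/2$. Then $h(2)=h(3)=2$, $h(4)=3$, and $2\le h(V)\le\lceil V\log2\rceil$. The next theorem is the main result.

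**Theorem 2** *Let $M_0$ be a DCM with $K$ attributes in which each item takes at most $V\ge 2$ values. Let $h\ge h(V)$ and suppose that $M_0\in\mathcal M_{2h}$. If $M\in\mathcal M_{2h}$ has $D$ traits and the same response distribution as $M_0$, then*

$$
D\le K,\qquad\text{and}\qquad D=K\ \text{ implies }\ M\sim M_0 .
$$

*If also $\{V/(V-1)\}^{2h}>2^K$, then $M\sim M_0$ whatever the value of $D$.*

For the DINA and DINO models, Theorem 2 asks for four pure items per attribute. For all monotone DCMs with at most two attributes per item, it asks for six. These numbers do not depend on $K$ or $J$.

When $K$ is known, as in Chen et al. (2015), the theorem identifies $Q$, $\mathbf p$ and all item parameters within $\mathcal M_{2h}$. Binary attributes and the form of the response functions are then conclusions rather than assumptions. When $K$ is unknown, $M_0$ is the unique representation of largest dimension.

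For the DINA and DINO models we can say exactly when representations of lower dimension are ruled out as well.

**Theorem 3** *Let $h\ge2$.*

*(a) If $K<4h$, a DINA or DINO model in $\mathcal M_{2h}$ with $K$ attributes is, up to equivalence, the only member of $\mathcal M_{2h}$ with its response distribution.*

*(b) If $K\ge4h$, there is a model in $\mathcal M_{2h}$ with $K$ attributes that is both DINA and DINO, and that has the same response distribution as a model in $\mathcal M_{2h}$ with two continuous traits.*

Partial information about the items removes the restrictions on both $V$ and $K$.

**Theorem 4** *Let $M_0\in\mathcal M_4$ be any DCM, and let $M\in\mathcal M_4$ have the same response distribution. If every item that is pure in $M_0$ is pure for some trait in $M$, then $M\sim M_0$.*

Neither the grouping of the pure items nor the dimension of $M$ is assumed in Theorem 4.

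### 2.4 The number of pure items

Here and in Theorem 3, traits are called *continuous* if they have a positive density on a cube and all response functions are continuous.

**Theorem 5** *Let $K\ge2$.*

*(a) Consider a DINA or DINO model satisfying C1 whose Q-matrix contains three identity submatrices. Let $A$ be the set of these $3K$ items, and suppose that $g_j,s_j>0$ for $j\in A$. There is a $\delta>0$, depending only on $J$, $\mathbf p$ and the parameters of $A$, with the following property. If all response probabilities of the items outside $A$ are within $\delta$ of $1/2$, then the response distribution is also that of a model in $\mathcal M_3$ with $K$ continuous traits. In that model, every item outside $A$ depends on all traits.*

*(b) If $mK<2^K$, there is a DCM in $\mathcal M_m$ with $K$ attributes that has the same response distribution as a model in $\mathcal M_m$ with $K$ continuous traits and an inequivalent Q-matrix.*

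Part (a) shows that four cannot be lowered to three, however long the test is. Such tests satisfy the conditions of Theorem 3 of Chen et al. (2015), so their Q-matrix is identifiable as long as the DINA or DINO form is assumed. Part (b), with $V=2^K$, shows that the number of pure items in Theorem 2 cannot be less than $V/\log_2V$.

**Remark 1** *It is essential that the true attributes be discrete. For each $J$ there is a single response distribution that arises from continuous traits under every $J$-row Q-matrix without zero rows. The corresponding model lies in $\mathcal M_m$ whenever that Q-matrix contains $m$ identity submatrices.*

## 3 Testing and estimation

Let $\hat P$ be the empirical distribution of $N$ independent response vectors. For two response distributions, let $\|P-P'\|$ be the largest difference between the probabilities that they give to a response pattern on a subset of the items. There are $3^J$ such events, so Hoeffding's inequality gives

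$$
\Pr(\|\hat P-P\|\ge\varepsilon)\le2\cdot3^Je^{-2N\varepsilon^2}. \tag{3}
$$

### 3.1 A test of binary attributes

Let $\mathcal D$ be the set of response distributions of latent class models with at most $2^K$ classes and at most $V$ values per item. It contains all $K$-attribute DCMs with at most $V$ values per item, whatever their Q-matrix. Put

$$
\Delta(P)=\min_{P'\in\mathcal D}\|P-P'\|,\qquad \varepsilon_N=\Big\{\frac{\log(2\cdot3^J/\delta)}{2N}\Big\}^{1/2},
$$

and reject the hypothesis $P\in\mathcal D$ when $\Delta(\hat P)>\varepsilon_N$.

**Theorem 6** *The test has level at most $\delta$ for every $N$. Let $h\ge h(V)$, and let $P$ come from a model in $\mathcal M_{2h}$.*

*(a) If $D>K$, or if $D=K$ and some trait is not binary, then $\Delta(P)>0$. Once $\varepsilon_N<\Delta(P)$, the test accepts with probability at most $2\cdot3^J\exp[-2N\{\Delta(P)-\varepsilon_N\}^2]$.*

*(b) Let $V=2$, $D=K$ and $\boldsymbol\theta\in[0,1]^K$. Suppose that each trait has four pure items whose response functions, defined on all of $[0,1]$, satisfy $f_j(t')-f_j(t)\ge\kappa(t'-t)$ for $t'>t$. Suppose also that $\mu\ge\rho\,\mu_1\times\dots\times\mu_K$, where the $\mu_d$ are the marginals. Then, for every $k$,*

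$$
\Delta(P)\ \ge\ \rho\,\kappa^{2K+2}\,\tau_k\prod_{d\ne k}\operatorname{Var}(\theta_d),
\qquad
\tau_k=\min_{t,t'}E\{(\theta_k-t)^2(\theta_k-t')^2\}. \tag{4}
$$

The quantity $\tau_k$ vanishes exactly when $\theta_k$ is binary. Thus, under the assumptions of (b), a DINA or DINO model can fit well only if every trait is close to a two-point distribution. Given lower bounds on $\rho$, $\kappa$ and the variances, replacing $\Delta(P)$ by $\Delta(\hat P)+\varepsilon_N$ turns (4) into an upper confidence bound for $\tau_k$.

### 3.2 A nonparametric estimator of the Q-matrix

Fix $K$, $h$ and $\kappa>0$. Let $\mathcal K$ consist of the pairs $(\mu,\mathbf f)$ on $[0,1]^K$ with the following properties.

- Each $f_j$ is nondecreasing and $1/\kappa$-Lipschitz.
- Each trait has $2h$ items that depend on it alone, with slope at least $\kappa$.
- We have $\mu\ge\kappa\,\mu_1\times\dots\times\mu_K$ and $\operatorname{Var}(\theta_d)\ge\kappa$ for all $d$.
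- Each number $\iota_{jd}=E\{f_j(\boldsymbol\theta)-f_j(\boldsymbol\theta^{(d)})\}^2$ is either zero or at least $\kappa$. Here $\boldsymbol\theta$ follows the product of the marginals, and $\boldsymbol\theta^{(d)}$ redraws its $d$th coordinate.

After multilinear interpolation of its response probabilities, every $K$-attribute DCM in $\mathcal M_{2h}$ belongs to $\mathcal K$ for small $\kappa$. Let $\hat Q$ be the Q-matrix of a minimizer of $\|\hat P-P_M\|$ over $M\in\mathcal K$.

**Corollary 2** *If the data come from a DCM $M_0\in\mathcal K$ satisfying the conditions of Theorem 2, then $\Pr(\hat Q\nsim Q)\le2\cdot3^Je^{-cN}$ for some $c>0$.*

## 4 An example: social anxiety disorder

The three-attribute DINO fit in Table 15 of Chen et al. (2015) assigns items 1–4, 5–8 and 9–13 to one attribute each. It has $g_j<1-s_j$ for every item. Provided that all eight profiles have positive probability, it belongs to $\mathcal M_4$. By Theorem 3, no other member of $\mathcal M_4$, of any dimension, has its response distribution.

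Conversely, take a three-factor model with the same grouping, strictly increasing response functions and a nonsingular normal trait distribution. By Theorem 6, it lies at a positive distance from every three-attribute DINO or DINA model.

These thirteen items can therefore separate the categorical and the dimensional accounts, given enough subjects and without any assumption on the shape of the response functions. We have not reanalyzed the data and make no claim about which account fits.

## 5 Concluding remarks

With enough pure items, the binary attributes of a DCM and its Q-matrix are determined by the response distribution within a nonparametric class of monotone models. For the DINA and DINO models, four pure items per attribute are enough when the dimension is known or is taken to be maximal. They are enough in all dimensions when $K\le7$.

This design condition is stronger than those needed when binary attributes are assumed, and Theorem 5 shows that the difference is unavoidable. For general DCMs with $V\ge4$, we have not determined the exact number of pure items, and our upper and lower bounds differ by a factor of order $\log V$. The procedures of Section 3 are defined by global minimization, and we make no claim about their computational cost.

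## A Some technical constructions

**Multi-affine polynomials.** A polynomial $F(x_1,\dots,x_J)$ is *multi-affine* if it has degree at most one in each variable. Write $\mathbf f=(f_1,\dots,f_J)$. By (1),

$$
EF(\mathbf R)=EF(\mathbf f(\boldsymbol\theta)). \tag{5}
$$

Hence models with the same response distribution give the same value to the right-hand side. Every linear functional of a response distribution has this form.

**Indicator polynomials.** Suppose that $L_d<\infty$, and let $z\in S_d$. Take any $L_d-1$ pure items of trait $d$ and match them with the points $t_j$ of $S_d\setminus\{z\}$. The polynomial

$$
\prod_j\frac{x_j-f_j(t_j)}{f_j(z)-f_j(t_j)} \tag{6}
$$

equals $I(\theta_d=z)$ at $\mathbf x=\mathbf f(\boldsymbol\theta)$. Products of these polynomials give indicators for several traits at once.

**Normalized pure items.** Let a DCM $M_0$ and a model $M$ have the same response distribution. For an item $j$ that is pure in $M_0$, with values $g_j<c_j$, put

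$$
y_j(\mathbf x)=\frac{x_j-g_j}{c_j-g_j},\qquad Y_j=y_j(\mathbf f(\boldsymbol\theta)),
$$

where $\mathbf f$ and $\boldsymbol\theta$ belong to $M$. If $i\ne j$ are pure for attribute $k$, then $y_i$ and $y_j$ both equal $\alpha_k$ under $M_0$. By (5),

$$
E\{Y_i(1-Y_j)\,G(\mathbf f(\boldsymbol\theta))\}=0 \tag{7}
$$

for every multi-affine $G$ that involves neither $x_i$ nor $x_j$.

**Positive densities.** Let $w$ be a continuous map from a cube to probability vectors. The integrals $\int w\rho$, with $\rho$ positive and integrable, form a convex set whose closure is the closed convex cone generated by $w$. A convex set contains the relative interior of its closure. We obtain the following fact.

(P) *Every probability vector in the relative interior of this cone equals $\int w\rho$ for some positive probability density $\rho$.*

## B Proof of Theorems

We first state the propositions on which the theorems rest. They are proved in Appendix C.

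**Proposition 1** *Let $\phi,\phi'$ be bounded nondecreasing functions on a Borel subset of $\mathbb R$, and let $\psi,\psi'$ be strictly increasing functions from that set to $[0,1]$.*

*(a) There is a $v$ such that $\phi\cdot(\psi-v)\ge0$ everywhere. If $\phi$ is strictly increasing, $v$ can be chosen so that this product has at most one zero.*

*(b) If $\phi\phi'$ is orthogonal to $1,\psi,\psi'$ and $\psi\psi'$ under a finite measure $\nu$, then $\phi\phi'=0$ almost everywhere with respect to $\nu$.*

**Proposition 2** *Let $M\in\mathcal M_{2h}$, and fix a set $A_d$ of $2h$ pure items for each rich trait. Let $T\subset\bigcup_dA_d$ contain at most $h$ items of each $A_d$, and let $v_j$, $j\in T$, be real numbers. There is a multi-affine $W$ in the variables of $\bigcup_dA_d$, divisible by $\prod_{j\in T}(x_j-v_j)$, such that*

$$
E\{W(\mathbf f(\boldsymbol\theta))\,I(\boldsymbol\theta_C=\mathbf z)\}>0
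$$

*for every value $\mathbf z$ of the vector $\boldsymbol\theta_C$ of coarse traits. If there is no coarse trait, the indicator is read as one.*

**Proposition 3** *Let a DCM $M_0\in\mathcal M_3$ and a model $M\in\mathcal M_2$ have the same response distribution. Suppose that $Y_i(1-Y_j)=0$ almost surely whenever $i\ne j$ are pure for the same attribute of $M_0$. Then $M\sim M_0$.*

**Proposition 4** *Let $h\ge2$, and let a DCM $M_0\in\mathcal M_3$ and a model $M\in\mathcal M_{2h}$ have the same response distribution. If $M$ has at most one rich trait, then $M\sim M_0$.*

**Proposition 5** *Let $h\ge2$, and consider two indexed families, each of $2h$ subsets of $\{1,\dots,K\}$. Suppose that whenever at most $h$ members are selected from each family, every selected member has an element in no other selected member. Then $K\ge4h$.*

The last proposition is used for all the counterexamples. Let $D\ge2$, and split the items into sets $A$ and $B$. Suppose that each item of $A$ is given a continuous, strictly increasing response function of one coordinate of $\boldsymbol\theta\in[0,4]^D$, polynomial on $(0,1)$ and on $(2,3)$.

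Let $v(\boldsymbol\theta)$ be the conditional response distribution on $A$, and let $\mathcal V$ be the span of these vectors. Let $\bar u$ be the uniform distribution on $\{0,1\}^B$. Put $U=(2,3)\times(0,1)^{D-1}$ and $\mathcal W=\mathcal V\otimes\mathbb R^{\{0,1\}^B}$.

**Proposition 6** *Let $P_A$ be a mixture of the vectors $v(\boldsymbol\theta)$, $\boldsymbol\theta\in[1,2]^D$. Suppose that:*

*(i) every linear functional that is nonnegative on $v([1,2]^D)$ and vanishes at $P_A$ vanishes on $\mathcal V$;*

*(ii) $v(U)$ spans $\mathcal V$.*

*Then the items of $B$ can be given continuous nondecreasing response functions, each depending on all traits, with the following property. Every distribution in $\mathcal W$ close enough to $P_A\otimes\bar u$ has the form (1) with a positive density on $[0,4]^D$.*

**Proof of Theorem 1.** Let the latent class model have weights $\pi_\omega$ and vectors of response probabilities $\mathbf c_\omega$, for $\omega=1,\dots,n$. Choose $2h$ pure items for each rich trait, and let $T$ contain $h$ of them for each such trait.

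Go through the $hu$ items of $T$ in turn. At item $j$, let $v_j$ be a most frequent value of $c_{j,\omega}$ among the remaining classes, and discard the classes with that value. If no class remains, choose $v_j$ arbitrarily. Each step discards at least a fraction $1/V$ of the remaining classes. The final set $\Omega$ therefore satisfies

$$
|\Omega|\le n(1-1/V)^{hu}.
$$

The polynomial $W$ of Proposition 2 vanishes at $\mathbf c_\omega$ for every $\omega\notin\Omega$.

Each coarse trait has two disjoint sets of $L_d-1$ pure items, because $L_d\le h$. By (6), these give two families of polynomials $I_{\mathbf z}$ and $I'_{\mathbf z}$, in disjoint variables, both representing $I(\boldsymbol\theta_C=\mathbf z)$. The products $WI_{\mathbf z}I'_{\mathbf z'}$ are multi-affine. Consider the matrix

$$
H_{\mathbf z\mathbf z'}=E\{(WI_{\mathbf z}I'_{\mathbf z'})(\mathbf R)\}.
$$

Evaluated under $M$ by (5), it is diagonal with positive diagonal entries. Its rank is therefore $\prod_{d\ \mathrm{coarse}}L_d$. Evaluated under the latent class model, it is

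$$
H_{\mathbf z\mathbf z'}=\sum_{\omega\in\Omega}\pi_\omega W(\mathbf c_\omega)\,I_{\mathbf z}(\mathbf c_\omega)\,I'_{\mathbf z'}(\mathbf c_\omega),
$$

which has rank at most $|\Omega|$. This proves (2). ■

**Proof of Theorem 2.** Apply (2) with $n=2^K$. A coarse trait contributes a factor $L_d\ge2$ to the left-hand side. A rich trait contributes $\{V/(V-1)\}^h>2$. Hence $D\le K$. If $D=K$, no trait is rich, and Proposition 4 gives $M\sim M_0$.

If $\{V/(V-1)\}^{2h}>2^K$, then (2) forces $u\le1$, and Proposition 4 applies again. ■

**Proof of Theorem 3.** (a) Let $M\in\mathcal M_{2h}$ have the same response distribution as the given model. By Proposition 4, it suffices to show that two rich traits would force $K\ge4h$.

Let $A_1$ and $A_2$ be sets of $2h$ pure items for two rich traits of $M$. Let $T$ contain at most $h$ items from each. Choose any $v_j\in\{g_j,1-s_j\}$ for $j\in T$. The polynomial $W$ of Proposition 2 has positive mean. By (5), some profile $\boldsymbol\alpha$ has $c_{j,\boldsymbol\alpha}\ne v_j$ for all $j\in T$. Thus every pattern of ideal responses on $T$ occurs.

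Fix $j\in T$. Under DINA, consider the pattern that fails $j$ and solves the rest of $T$. Under DINO, consider the opposite pattern. In both cases, item $j$ requires an attribute that no other item of $T$ requires. Proposition 5, applied to the attribute sets of the items in $A_1$ and $A_2$, gives $K\ge4h$.

(b) Put $m=2h$, so that $K\ge2m$. Let $Q$ consist of $m$ identity matrices, for which the DINA and DINO models coincide. Let $A_1$ contain one item for each of the attributes $1,\dots,m$. Let $A_2$ contain one item for each of the attributes $m+1,\dots,2m$. Put $A=A_1\cup A_2$ and $D=2$. Give the $i$th item of $A_d$ the response function

$$
\tfrac14+\tfrac12(\theta_d/4)^{2^{i-1}}.
$$

Different subsets of these powers have different monomials as their products. Hence no nonzero multi-affine polynomial in the items of $A$ vanishes on an open set of traits. So $\mathcal V$ is the whole space, and (ii) of Proposition 6 holds. Condition (i) holds when $P_A$ is the uniform mixture over $[1,2]^2$.

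For the DINA model, set $g_j=s_j=1/4$ on $A$. Draw $\boldsymbol\theta$ uniformly from $[1,2]^2$. Given $\boldsymbol\theta$, draw the attributes measured by $A$ independently, with probabilities $(\theta_d/4)^{2^{i-1}}$. Let any further attributes be independent fair coins. Then all $p_{\boldsymbol\alpha}>0$, and the response distribution on $A$ is $P_A$.

Give the other items the values $1/2\pm\delta$. As $\delta\to0$, the full response distribution tends to $P_A\otimes\bar u$, so Proposition 6 applies. ■

**Proof of Theorem 4.** Let $i\ne j$ be pure for the same attribute of $M_0$. In $M$, they are pure for some traits $d$ and $e$. Choose pure items $l$ for $d$ and $l'$ for $e$ so that $i,j,l,l'$ are distinct. By Proposition 1(a), there are $v$ and $v'$ such that

$$
Y_i(f_l-v)\ge0,\qquad (Y_j-1)(f_{l'}-v')\ge0.
$$

The first function vanishes for at most one value of $\theta_d$, and the second for at most one value of $\theta_e$. Their product has mean zero by (7). If $d\ne e$, Condition C1 makes the product positive with positive probability, which is a contradiction. Thus $d=e$.

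Now (7) and Proposition 1(b) give $Y_i(1-Y_j)=0$ almost surely. Proposition 3 completes the proof. ■

**Proof of Theorem 5.** (a) Take a continuous, strictly increasing function $\chi$ on $[0,4]$, linear between consecutive integers, with $\chi(1)<0$ and $\chi(2)>1$. For $j\in A$ measuring attribute $k$, put

$$
f_j=g_j+(1-s_j-g_j)z_k,\qquad z_k=\chi(\theta_k).
$$

These functions take values in $[0,1]$ if the range of $\chi$ is close enough to $[0,1]$.

A linear functional of $v(\boldsymbol\theta)$ is a polynomial in $\mathbf z$ of degree at most three in each variable. This gives (ii) of Proposition 6.

The DCM's response distribution $P_A$ on $A$ is a mixture, with positive weights, over $\mathbf z\in\{0,1\}^K$. A functional as in (i) is therefore nonnegative on $[\chi(1),\chi(2)]^K$ and vanishes on $\{0,1\}^K$. A nonnegative polynomial of degree at most three with two interior zeros has two double zeros, so it is identically zero. Applying this to one coordinate after another proves (i).

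The full response distribution lies in $\mathcal W$ and tends to $P_A\otimes\bar u$ as $\delta\to0$. Proposition 6 gives the result.

(b) Let $\mathbf p$ be uniform. Let $B$ contain $m$ pure items per attribute, with values $1/2\pm\delta$. Let $A$ contain $mK$ further items, all with $c_{j,\boldsymbol\alpha}=t_{\boldsymbol\alpha}$. Here the $2^K$ numbers $t_{\boldsymbol\alpha}\in(1/4,3/4)$ are distinct and increasing in $\boldsymbol\alpha$. This DCM belongs to $\mathcal M_m$.

Choose a sequence $\mathbf w_\ell\in(0,1]^A$ that is dense in $[0,1]^A$. Choose $\epsilon_\ell\downarrow0$ so that $\epsilon_\ell\mathbf w_\ell$ decreases strictly in every coordinate, with $\epsilon_1$ smaller than $1/4$ and than all gaps between the $t_{\boldsymbol\alpha}$. Join the points

$$
t_{\boldsymbol\alpha}\mathbf 1,\qquad t_{\boldsymbol\alpha}\mathbf 1+\epsilon_\ell\mathbf w_\ell\quad(\boldsymbol\alpha\in\{0,1\}^K,\ \ell\ge1)
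$$

in increasing order by line segments. This gives a continuous curve $\gamma:[1,2]\to(0,1)^A$ with strictly increasing coordinates.

Split $A$ into $K$ groups of $m$ items. For the $i$th item $j$ of group $d$, put $f_j=\gamma_j(\theta_d)$ on $[1,2]$. Extend it continuously to $[0,1]$ and to $[2,4]$ by pieces of the form $a+b\,\theta_d^{2^{i-1}}$ with small $b>0$. As in the proof of Theorem 3(b), $\mathcal V$ is the whole space and (ii) holds. The DCM's distribution $P_A$ is a mixture over points on the diagonal of $[1,2]^K$.

To prove (i), let $F$ be multi-affine, nonnegative on $\gamma$, and zero at every $t_{\boldsymbol\alpha}\mathbf 1$. The polynomial $t\mapsto F(t\mathbf 1)$ has degree at most $mK<2^K$, so it vanishes identically.

Suppose that $F\ne0$. Let $r\ge1$ be the least order of a partial derivative of $F$ that does not vanish identically on the line $\{t\mathbf 1\}$. By the same degree bound, this derivative is nonzero at some $t_{\boldsymbol\alpha}\mathbf 1$. The lowest-order Taylor term $F_r$ of $F$ at that point is a nonzero multi-affine form of degree $r$, and

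$$
0\le\epsilon_\ell^{-r}F(t_{\boldsymbol\alpha}\mathbf 1+\epsilon_\ell\mathbf w_\ell)=F_r(\mathbf w_\ell)+O(\epsilon_\ell).
$$

Hence $F_r\ge0$ on $[0,1]^A$. Evaluating $F_r$ at the indicators of sets of size $r$ shows that its coefficients are nonnegative. Therefore $F_r(\mathbf 1)>0$, which contradicts $F(t\mathbf 1)\equiv0$. This proves (i).

Proposition 6 applies for small $\delta$. The items of $B$ are pure in the DCM and depend on all traits in the new model. The two Q-matrices are therefore inequivalent. ■

**Proof of Remark 1.** Let $P^*$ be the response distribution when item $j$ has probability $t^{2^{j-1}}$ and $t$ is uniform on $[0,1]$. Given $Q$, define $f_j$ on $[0,1]^D$ as the $2^{j-1}$th power of the average of the traits with $q_{jd}=1$.

The uniform distribution on the diagonal produces $P^*$. A nonzero multi-affine polynomial restricts on the diagonal to a nonzero polynomial in $t$. If it is nonnegative there, it has positive mean under $P^*$. Thus $P^*$ is interior to the cone generated by the model, and (P) applies. ■

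**Proof of Theorem 6.** The level follows from (3). The set $\mathcal D$ is compact, being a finite union of continuous images of compact sets.

(a) The left-hand side of (2) exceeds $2^K$, so $P\notin\mathcal D$ and $\Delta(P)>0$. Acceptance implies $\|\hat P-P\|\ge\Delta(P)-\varepsilon_N$, and (3) applies.

(b) Fix $P'\in\mathcal D$. Take two disjoint pairs of pure items for trait $k$ and one pair for each other trait, all satisfying the slope bound. Apply the discarding procedure in the proof of Theorem 1 to the first items of these $K+1$ pairs. Each step leaves at most half of the classes, so none remains.

For a pair $(j,j')$ with chosen value $v_j\in[0,1]$, put

$$
t_j=\sup\{t:f_j(t)\le v_j\},\qquad v_j'=f_{j'}(t_j),
$$

with $\sup\emptyset=0$. The slope bound gives

$$
\{f_j(t)-v_j\}\{f_{j'}(t)-v_j'\}\ge\kappa^2(t-t_j)^2 .
$$

Let $W=\prod(x_j-v_j)(x_{j'}-v_j')$, the product running over the pairs. Its mean under $P'$ is zero. Because $\mu\ge\rho\,\mu_1\times\dots\times\mu_K$, its mean under $P$ is at least the right-hand side of (4).

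Finally, $x-v=(1-v)x-v(1-x)$. Thus $W(\mathbf R)$ is a linear combination of indicators of response patterns whose coefficients have absolute sum one. The two means therefore differ by at most $\|P-P'\|$. ■

**Proof of Corollary 2.** Give $\mathcal K$ the topology of weak convergence of $\mu$ and uniform convergence of $\mathbf f$. All its defining conditions are closed, so $\mathcal K$ is compact by the Prokhorov and Arzelà–Ascoli theorems. Its members, restricted to their supports, lie in $\mathcal M_{2h}$.

The maps $M\mapsto P_M$ and $M\mapsto\iota_{jd}$ are continuous, and $q_{jd}=I(\iota_{jd}\ge\kappa)$ is locally constant. The models in $\mathcal K$ whose Q-matrix is inequivalent to $Q$ therefore form a compact set. By Theorem 2, their distributions are at distance at least some $\eta>0$ from $P_{M_0}$. The event $\hat Q\nsim Q$ implies $\|\hat P-P_{M_0}\|\ge\eta/2$, and (3) gives the claim with $c=\eta^2/2$. ■

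## C Proof of Propositions

**Proof of Proposition 1.** (a) Every point of $\{\phi<0\}$ lies below every point of $\{\phi>0\}$. Choose $v$ between $\sup_{\phi<0}\psi$ and $\inf_{\phi>0}\psi$, reading these as $0$ and $1$ for empty sets. Then $\phi\cdot(\psi-v)\ge0$.

Suppose that $\phi$ is strictly increasing. If it has a zero $t$, take $v=\psi(t)$. If it has none, the product can vanish only at the point, if any, where $\psi=v$.

(b) Choose $v$ and $v'$ by (a). The function $\phi\phi'(\psi-v)(\psi'-v')$ is nonnegative and has integral zero. Hence the signed measure $\phi\phi'\,d\nu$ is carried by the at most two points where $\psi=v$ or $\psi'=v'$. It annihilates $1$ and the injective function $\psi$, so it is zero. ■

**Proof of Proposition 2.** Give each $j\in T\cap A_d$ its own partner $j'\in A_d\setminus T$. Proposition 1(a), with $\phi=f_j-v_j$ and $\psi=f_{j'}$, provides a number $v_j'$. Put

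$$
W=\prod_{j\in T}(x_j-v_j)(x_{j'}-v_j').
$$

Then $W(\mathbf f(\boldsymbol\theta))\ge0$. It is positive unless some rich trait $\theta_d$ falls in a set $Z_d$ of at most $h$ points.

Since $L_d>h$ for rich traits, the set where $\boldsymbol\theta_C=\mathbf z$ and $\theta_d\notin Z_d$ for all rich $d$ is nonempty. It is relatively open in $S$, so it has positive probability by C1. ■

**Proof of Proposition 3.** For $i\ne j$ pure for attribute $k$, the hypothesis gives $Y_i=Y_iY_j=Y_j$ almost surely. All pure items of attribute $k$ therefore share one value $a_k(\boldsymbol\theta)\in\{0,1\}$. Put $\mathbf a=(a_1,\dots,a_K)$.

Fix any two distinct items $l,l'$. Each attribute $k$ has a pure item $j_k\notin\{l,l'\}$. Consider the polynomial

$$
\prod_ky_{j_k}^{\alpha_k}(1-y_{j_k})^{1-\alpha_k}.
$$

It represents the indicator of the profile $\boldsymbol\alpha$ under $M_0$, and $I(\mathbf a=\boldsymbol\alpha)$ under $M$. Multiply it by $1$, $x_l$, $x_{l'}$ and $x_lx_{l'}$, and apply (5). This gives

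$$
\Pr(\mathbf a=\boldsymbol\alpha)=p_{\boldsymbol\alpha}>0,\qquad
E(f_l\mid\mathbf a=\boldsymbol\alpha)=c_{l,\boldsymbol\alpha},\qquad
\operatorname{Cov}(f_l,f_{l'}\mid\mathbf a=\boldsymbol\alpha)=0. \tag{8}
$$

Now take $l,l'$ to be pure for trait $d$ of $M$. Two strictly increasing functions of a nondegenerate variable have positive covariance. Hence $\theta_d$ is constant given $\mathbf a$.

Thus $\boldsymbol\theta=\sigma(\mathbf a)$ almost surely for some map $\sigma$ on $\{0,1\}^K$. By C1 and (8), the image of $\sigma$ is $S$, and $f_l(\sigma(\boldsymbol\alpha))=c_{l,\boldsymbol\alpha}$ for all $l$ and $\boldsymbol\alpha$.

In either model, C2 and the existence of pure items show that two trait vectors are ordered coordinatewise if and only if their vectors of response probabilities are. Hence $\sigma$ is an order isomorphism from $\{0,1\}^K$ onto $S$.

The numbers of elements immediately above the minimum are $K$ and $D$ in these two ordered sets, so $D=K$. Then $\prod_dL_d=2^K$ gives $L_d=2$ for all $d$. An order automorphism of the binary cube is a permutation of its coordinates. Therefore $M\sim M_0$. ■

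**Proof of Proposition 4.** Label the traits so that $\theta_2,\dots,\theta_D$ are coarse. Let $i\ne j$ be pure for the same attribute of $M_0$, and fix a value $\mathbf z$ of $(\theta_2,\dots,\theta_D)$.

Every trait of $M$ has at least $2h-2\ge\max(2,h-1)$ pure items other than $i$ and $j$. Using only such items, form the indicator polynomial $I_{\mathbf z}$ by (6), and choose two pure items $l,l'$ of trait 1.

Apply (7) with $G$ equal to $I_{\mathbf z}$ times each of $1$, $x_l$, $x_{l'}$ and $x_lx_{l'}$. On the event $(\theta_2,\dots,\theta_D)=\mathbf z$, both $Y_i$ and $Y_j-1$ are nondecreasing functions of $\theta_1$ by C2. Proposition 1(b) gives $Y_i(1-Y_j)=0$ almost surely on this event. Since $\mathbf z$ was arbitrary, Proposition 3 applies. ■

**Proof of Proposition 5.** First let $h=2$. In each family no member contains another, so each is an antichain of four sets. Such an antichain needs at least four points.

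Suppose that a member $q$ of the first family has at least three elements, and let $q'$ be another member. Then $|q\cup q'|\ge4$. Removing $q\cup q'$ from the members of the second family leaves an antichain of four sets. Hence $K\ge8$.

Suppose instead that all members of the first family have at most two elements. Let $X$ be the union of the second family, so that $|X|\ge4$. For distinct members $q,q'$ of the first family, $q\setminus q'$ is not contained in $X$. Otherwise $q$ would be covered by $q'$ and at most two members of the second family. The four sets $q\setminus X$ thus form an antichain, and again $K\ge8$.

For $h\ge3$, we adapt the deletion argument for cover-free families (see D'yachkov and Rykov, 1982). Allow the families to have sizes $n_1,n_2$ and selection limits $h_1,h_2$. We show by induction on $n_1+n_2$ that the ground set has at least

$$
\sum_{i=1}^2\min\{n_i,\ h_i(h_i+1)/2\} \tag{9}
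$$

elements. Discard any family that is empty or has limit zero. If no family remains, there is nothing to prove. Otherwise choose a remaining family with the smallest limit, say the first, and a member $q$ of it.

If $q$ has an element in no other remaining member, delete $q$ and that element. The hypothesis persists, and (9) decreases by at most one.

If not, then $|q|\ge h_1$. Indeed, a smaller $q$ would be covered by at most $h_1-1$ other members, and these together with $q$ would form an admissible selection. Delete $q$ and all its elements. The hypothesis persists with $n_1-1$ and $h_1-1$ in place of $n_1$ and $h_1$, and (9) decreases by at most $h_1$.

This completes the induction. For $h\ge3$ we have $h(h+1)/2\ge2h$, so (9) equals $4h$. ■

**Proof of Proposition 6.** By (ii), there are points $\boldsymbol\theta^1,\dots,\boldsymbol\theta^b$ of $U$ whose vectors $v(\boldsymbol\theta^i)$ form a basis of $\mathcal V$. The determinant of these vectors is a nonzero polynomial in the points. We may therefore choose the points with strictly increasing first coordinates and strictly decreasing second coordinates.

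Replace each $\boldsymbol\theta^i$ by distinct points $\boldsymbol\theta^{i,\mathbf r}$, $\mathbf r\in\{0,1\}^B$. Take them within distance $\epsilon$ of $\boldsymbol\theta^i$, on the line through it with direction $\mathbf e_1-\mathbf e_2$. For small $\epsilon$, these points lie in $U$, are pairwise incomparable, and are incomparable with every point of $[1,2]^D$.

Let $E$ be the union of these points and $[1,2]^D$. For $j\in B$, define $f_j^0=1/2$ on $[1,2]^D$ and $f_j^0(\boldsymbol\theta^{i,\mathbf r})=1/4+r_j/2$. Let $u_{\mathbf r}$ be the corresponding product distribution on $\{0,1\}^B$. The $u_{\mathbf r}$ form a basis, and their average is $\bar u$.

We claim that, for small $\epsilon$, the vector $P_A\otimes\bar u$ is interior in $\mathcal W$ to the cone generated by

$$
v(\boldsymbol\theta)\otimes\bar u\quad(\boldsymbol\theta\in[1,2]^D)\qquad\text{and}\qquad v(\boldsymbol\theta^{i,\mathbf r})\otimes u_{\mathbf r}.
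$$

Otherwise, along a sequence $\epsilon\to0$, there are unit functionals on $\mathcal W$ that are nonnegative on these generators and vanish at $P_A\otimes\bar u$. Let $F$ be a limit point. By (i), $F(\,\cdot\otimes\bar u)=0$ on $\mathcal V$. For each $i$, the nonnegative numbers $F(v(\boldsymbol\theta^i)\otimes u_{\mathbf r})$ then have average zero, so they all vanish. These vectors span $\mathcal W$, so $F=0$, a contradiction.

Fix such an $\epsilon$, and for $j\in B$ put

$$
f_j(\boldsymbol\theta)=\max\Big[\tfrac14,\ \max_{\mathbf t\in E}\Big\{f_j^0(\mathbf t)-\Lambda\sum_d(t_d-\theta_d)_+\Big\}\Big]+\tfrac14\prod_d(\theta_d-3)_+ .
$$

This function is continuous and nondecreasing, with values in $[0,1]$. It increases strictly in every coordinate on $(3,4]^D$. For large $\Lambda$, it agrees with $f_j^0$ on $E$, by the incomparability established above.

The cone generated by the full model lies in $\mathcal W$ and contains the generators in the claim. It therefore contains a neighborhood of $P_A\otimes\bar u$ in $\mathcal W$. Fact (P) completes the proof. ■
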